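\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\sm}{\mathrm{Softmax}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of Loss Universality, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One explanation of the one-third scaling law of training rests on the loss universality theorem of Liu, Kangaslahti and Gore. It says that when a softmax with inverse temperature $\beta$ is aligned with a much colder teacher, every reasonable loss is $\Theta(\beta^{-1})$ and has derivative $\Theta(\beta^{-2})$. The known argument reduces the softmax to two classes and expands two integrals. We give a shorter proof that keeps all the classes. Two pointwise inequalities yield both bounds on the loss and the upper bound on its derivative under the original hypotheses. The lower bound on the derivative is false under those hypotheses, even for a polynomial loss on three classes. We recover it for every reasonable loss, from a one-line identity, when the continuity assumed for the smallest energy gap holds jointly with the other gaps. Kullback--Leibler (KL) divergence and mean squared error (MSE) need no added hypothesis.
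\end{abstract}

\section{Introduction}\label{sec:intro}

The loss of a language model falls roughly as a power of the amount of training \citep{kaplan,hoffmann}. A recent line of work attributes this to the saturation of softmax functions \citep{liu-universal,kuhn}. If the loss $L$ and its downward slope are of orders $\beta^{-1}$ and $\beta^{-2}$ in the logit scale $\beta$, then gradient flow for a time $\tau$ gives $\beta=\Theta(\tau^{1/3})$ and $L=\Theta(\tau^{-1/3})$.

\citet[Theorem~1]{lkg} state that these two orders hold for every reasonable loss, which lets the mechanism act on a softmax inside a network. Their argument discards all but two classes, estimates the resulting error, and expands the two-class loss and its derivative separately. The theorem concerns only orders of magnitude, so we ask
\begin{tcolorbox}[size=title]
\textbf{Question}: Can loss universality be read off directly from the full softmax?
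\end{tcolorbox}

It can, to the extent that it is true. The statement consists of four inequalities. We prove three of them in full generality. The fourth, the lower bound on the derivative, cannot be proved as printed because it has a counterexample. We prove it under a condition on the data that holds for Gaussian logits. The condition is automatic for two classes, the only case in which the earlier argument computes a derivative.
\begin{tcolorbox}[size=small,title=Contributions]
$\bullet$ A proof in a few lines that $L=\Theta(\beta^{-1})$ and $\partial_\beta L=O(\beta^{-2})$, under the original hypotheses and for finite as well as infinite teacher coldness.

$\bullet$ An identity that deduces $-\partial_\beta L=\Theta(\beta^{-2})$ from the bounds on $L$, for every reasonable loss.

$\bullet$ Counterexamples showing that this last bound needs more than the original hypotheses.
\end{tcolorbox}

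Section~\ref{sec:model} describes the model, Section~\ref{sec:analysis} the argument, and Section~\ref{sec:counter} the counterexamples. Earlier work and limitations follow in Sections~\ref{sec:related} and~\ref{sec:discuss}. The formal theorem and its complete proof are in Appendix~\ref{app:main}.

\section{Aligned model}\label{sec:model}

Each input determines energies $\epsilon\in\mathbb{R}^d$, where $d\ge2$ is fixed. The student, the teacher and the loss are
\begin{equation}\label{eq:model}
q=\sm(-\beta\epsilon),\qquad p=\sm(-\beta^*\epsilon),\qquad \ell=D(q,p),\qquad L=\langle\ell\rangle,
\end{equation}
where $\langle\cdot\rangle$ is the average over inputs. The parameters $\beta$ and $\beta^*$ are called coldness. Informally, $D$ is reasonable if it is symmetric in the classes, positive unless $q=p$, and has bounded gradient in $q$. We may therefore sort and shift the energies to $0=\Delta_1\le\Delta_2\le\dots\le\Delta_d$.
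\begin{tcolorbox}[size=small,title=Notation]
$\bullet$ The \textbf{gap} is $t=\Delta_2$. Its density is assumed continuous and positive near zero.

$\bullet$ The \textbf{spacings} $w_i=\Delta_i-t$, for $i\ge3$, measure how far the other classes trail the runner-up.
\end{tcolorbox}
\citet{lkg} implement the condition $\beta^*\gg\beta$ by setting $\beta^*=\infty$, so that $p$ is the one-hot vector $e_1$. We treat this case and also the joint limit $\beta\to\infty$, $\beta^*/\beta\to\infty$.

\section{Aligned model analysis}\label{sec:analysis}

Only inputs with a gap of order $1/\beta$ matter. The loss and its sensitivity to $\beta$ decay exponentially in $\beta t$. On the band $1\le\beta t\le2$, the student gives the runner-up a fixed share while the teacher gives it almost none, so the loss stays away from zero. Thus
\[
c\,\mathbf{1}\{1\le\beta t\le2\}\le\ell,\qquad \ell+|\beta\,\partial_\beta\ell|\le Ce^{-\beta t/2}.
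\]
The indicator and the exponential both have averages of order $1/\beta$.
\begin{tcolorbox}[size=small,title={Result 1: Size of the loss (informal Theorem~\ref{thm:main}(i))}]
Every reasonable loss has $L=\Theta(\beta^{-1})$ and $\partial_\beta L=O(\beta^{-2})$.
\end{tcolorbox}

It remains to bound the slope from below. For a one-hot teacher, $\ell$ depends only on $\beta t$ and $\beta w$. Increasing $\beta$ is therefore the same as stretching the gap and the spacings:
\[
\partial_\beta(\beta\ell)=\partial_t(t\ell)+\sum_{i\ge3}w_i\,\partial_{w_i}\ell .
\]
The first term is a total derivative, so it integrates to zero against a density that is flat in $t$. Each remaining term carries a factor $\beta w_ie^{-\beta w_i}$, which tends to zero for every $w_i\ge0$. This leaves $\beta\,\partial_\beta L=-L+o(1/\beta)$, and Result~1 gives the order of the right side.
\begin{tcolorbox}[size=small,title={Result 2: Size of the slope (informal Theorem~\ref{thm:main}(ii))}]
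If the joint density of gap and spacings is continuous at zero gap, every reasonable loss with a one-hot teacher has $-\partial_\beta L=\Theta(\beta^{-2})$.
\end{tcolorbox}
The conclusion passes to finite $\beta^*$ when the loss has a continuous logit gradient. For KL divergence and MSE it holds with no condition on the spacings (Appendix~\ref{app:more}).

\section{Counterexamples}\label{sec:counter}

The earlier argument compares $L$ with a two-class loss up to a factor $1+O(1)$ and then differentiates only the two-class loss. The factor can oscillate. Suppose the third class ties with the runner-up on alternate dyadic ranges of the gap and trails it on the others. The gap density does not record this, but a loss can detect it.
\begin{tcolorbox}[size=small,title={Result 3: A correction is necessary (informal Proposition~\ref{prop:ties})}]
There are three-class data with a uniformly distributed gap, and a reasonable polynomial in $\|q-p\|^2$, for which $\partial_\beta L$ vanishes at arbitrarily large $\beta$.
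\end{tcolorbox}
Gradient flow in $\beta$ stalls in this example, so the one-third law fails too. A second example shows that the passage to finite $\beta^*$ also needs a hypothesis (Proposition~\ref{prop:finite}).

\section{Related works}\label{sec:related}

The theorem and its setting are due to \citet{lkg}, and we know of no other proof for general losses. Two ingredients of our slope argument appear there in two-class form: freezing the density at zero gap, and an integration by parts. We apply them to the full softmax and compare the slope with the loss itself. This removes the truncation, its error estimate and the computation of leading coefficients.

For cross-entropy, \citet{liu-universal} introduced the aligned student and obtained both orders from a free-energy expansion. \citet{kuhn} located the mechanism in thin layers around decision boundaries. \citet{lee} use a leading-order relation between the radial gradient and the loss, again for cross-entropy.

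Our elementary tools are standard. \citet{rastegar} combines the exponential softmax tail with the mass of small gaps to bound the difference between soft and hard routing. Lower bounds obtained by keeping only inputs near the boundary are familiar from halfspace learning \citep[e.g.,][]{dktz}. The slope identity is a form of Euler's scaling relation. Log-periodic oscillation is a classical obstacle to differentiating an order estimate; see \citet{bgt} for background.

\section{Discussion}\label{sec:discuss}

The size of the loss depends only on how often two classes nearly tie. Its slope also depends on how the other classes behave during those near ties. The original statement overlooks this second dependence.

Our counterexamples are artificial and do not affect the conclusions of \citet{lkg} for KL divergence, MSE or their Gaussian model. Our added conditions are sufficient, and we do not claim that they are the weakest possible. As in the original theorem, alignment is assumed, and the constants depend on $d$.

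\subsection*{AI use statement}
The text and proofs were produced by an AI system.

\subsection*{Reproducibility statement}
The appendices contain all proofs and use no result from the cited works. The four numerical values in Eq.~(\ref{eq:values}) can be checked with a calculator.

\begin{thebibliography}{99}
\bibitem[Bingham et~al.(1987)]{bgt} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem[Diakonikolas et~al.(2020)]{dktz} I.~Diakonikolas, V.~Kontonis, C.~Tzamos and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. \emph{NeurIPS}, 2020.
\bibitem[Hoffmann et~al.(2022)]{hoffmann} J.~Hoffmann et~al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
\bibitem[Kaplan et~al.(2020)]{kaplan} J.~Kaplan et~al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
\bibitem[K\"uhn et~al.(2026)]{kuhn} M.~K\"uhn, Y.~Thelge and B.~Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
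\bibitem[Lee et~al.(2026)]{lee} H.~Lee, M.~Basil, Y.~Liu and J.~Gore. Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745, 2026.
\bibitem[Liu et~al.(2026a)]{lkg} Y.~Liu, S.~Kangaslahti and J.~Gore. Emergent one-third scaling law as attention tries to concentrate. arXiv:2609.32100, 2026.
\bibitem[Liu et~al.(2026b)]{liu-universal} Y.~Liu, Z.~Liu, C.~Pehlevan and J.~Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685, 2026.
\bibitem[Rastegar(2026)]{rastegar} R.~Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.
\end{thebibliography}

\appendix
\section{Theory}\label{app:theory}

\subsection{Setup}\label{app:setup}

The next three items restate the hypotheses of \citet{lkg}.

\begin{definition}[Aligned student]\label{def:setup}
The model is Eq.~(\ref{eq:model}), with $0<\beta<\infty$ and $\beta\le\beta^*\le\infty$. After sorting and shifting, the energies are $\Delta=(0,t,t+w_3,\dots,t+w_d)$, where $0\le w_3\le\dots\le w_d$. For $\beta^*=\infty$ we set $p=e_1$. An aligned pair is any $(q,p)$ obtained from such a vector with $t>0$.
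\end{definition}

\begin{assumption}[Complex data]\label{as:gap}
The gap $t$ has a density $\rho$ that is continuous near zero, with $\rho(0)>0$.
\end{assumption}

\begin{definition}[Reasonable loss]\label{def:loss}
The function $D\ge0$ is invariant under relabeling the classes and vanishes exactly when $q=p$. At aligned pairs it is differentiable in $q$, with bounded gradient. On the closure of the set of aligned pairs, it is finite and continuous at each point $(q,e_1)$.
\end{definition}

The gradient bound is the Lipschitz condition of \citet{lkg}, in the form used in their informal statement. When $\beta^*=\infty$, only the single function $D(\cdot,e_1)$ is involved. KL divergence qualifies because aligned pairs satisfy $p_i\le e^{-\beta\Delta_i}\le d\,q_i$.

The following assumption is new. It is used only for the lower bound on the slope.

\begin{assumption}[Joint continuity]\label{as:joint}
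For some $\sigma$-finite measure $\nu$, the pair $(t,w)$ has a density $f(t,w)$ with respect to $\dd t\,\nu(\dd w)$, and
\[
\eta(t):=\int|f(t,w)-f(0,w)|\,\nu(\dd w)\to0\qquad\text{as }t\downarrow0 .
\]
\end{assumption}

In particular, $f(0,\cdot)$ is integrable and $\eta(t)\le\rho(t)+\int f(0,w)\,\nu(\dd w)$ for almost every $t$. Assumption~\ref{as:joint} follows from Assumption~\ref{as:gap} when $d=2$, and more generally when $w$ is independent of $t$. It allows exact ties $w_3=0$.

\subsection{Loss universality}\label{app:main}

Positive constants $c,C$ depend only on $d$, $D$ and the data, and may change from line to line.

\begin{theorem}[Loss universality]\label{thm:main}
Consider an aligned student with a reasonable loss, under Assumption~\ref{as:gap}.
\begin{enumerate}
\item[(i)] There is $K>1$ such that, whenever $\beta\ge K$ and $K\beta\le\beta^*\le\infty$,
\[
c/\beta\le L\le C/\beta\qquad\text{and}\qquad|\partial_\beta L|\le C/\beta^2 .
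\]
\item[(ii)] If Assumption~\ref{as:joint} holds and $\beta^*=\infty$, then $\beta\,\partial_\beta L=-L+o(1/\beta)$ as $\beta\to\infty$. Hence $-\partial_\beta L=\Theta(\beta^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $a_i$ be the derivative of $D(\sm(y),p)$ in the logit $y_i$, at $y=-\beta\Delta$. Since $\partial q/\partial y_i=q_i(e_i-q)$, we have
\begin{equation}\label{eq:a}
|a_i|\le Cq_i\le Ce^{-\beta\Delta_i},\qquad \partial_\beta\ell=-\sum_{i\ge2}\Delta_ia_i .
\end{equation}
Integrating from $\beta$ to $\beta^*$, where $\ell$ vanishes, gives $\ell\le C\sum_{i\ge2}e^{-\beta\Delta_i}$. As $ze^{-z}\le e^{-z/2}$ and $\Delta_i\ge t$ for $i\ge2$,
\begin{equation}\label{eq:env}
\ell+|\beta\,\partial_\beta\ell|\le Ce^{-\beta t/2}.
\end{equation}
This bound permits differentiation under the average. Since $\rho$ is bounded near zero, $\langle e^{-\beta t/2}\rangle\le C/\beta$, and both upper bounds follow.

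\emph{Lower bound on the loss.} For large $\beta$, the band $1\le\beta t\le2$ has probability at least $\rho(0)/(2\beta)$. On it, $q_2\ge e^{-2}/d$ and $1-p_1\le d\,e^{-K}$. Now $D(\cdot,e_1)$ is positive on the compact set of sorted $q$ with $q_2\ge e^{-2}/d$. By continuity, $\ell\ge c$ on the band once $K$ is large. This proves (i).

\emph{Slope.} With $p=e_1$ and $w$ held fixed, $\partial_t\ell=-\beta\sum_{i\ge2}a_i$. Comparison with Eq.~(\ref{eq:a}) gives
\begin{equation}\label{eq:id}
\partial_\beta(\beta\ell)=\partial_t(t\ell)-\sum_{i\ge3}\beta w_ia_i .
\end{equation}
Average this identity, replacing $f(t,w)$ by $f(0,w)$. By Eq.~(\ref{eq:env}), the replacement costs at most $C\int_0^\infty e^{-\beta t/2}\eta(t)\,\dd t$, which is $o(1/\beta)$ because $\eta(t)\to0$ at zero and $\eta\le\rho+C$. The first term on the right now integrates to zero, since $t\ell$ is Lipschitz in $t$ and vanishes at $0$ and $\infty$. In the other terms, use $|a_i|\le Ce^{-\beta t}e^{-\beta w_i}$ and integrate over $t$:
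\[
|L+\beta\,\partial_\beta L|\le\frac{C}{\beta}\sum_{i\ge3}\int\beta w_ie^{-\beta w_i}f(0,w)\,\nu(\dd w)+o(1/\beta).
\]
Each integral tends to zero by dominated convergence, which proves (ii).
\end{proof}

Under (ii), the flow $\dd\beta/\dd\tau=-\partial_\beta L/d$, started at large $\beta$, has $\dd(\beta^3)/\dd\tau=\Theta(1)$. Thus $\beta=\Theta(\tau^{1/3})$ and $L=\Theta(\tau^{-1/3})$.

Without Assumption~\ref{as:joint}, the slope still has the right order on average. Take $c,C$ from (i), put $\kappa=2C/c$, and let $\beta^*\ge K\kappa\beta$. Then $c/(2\beta)\le L(\beta)-L(\kappa\beta)\le C/\beta$, so the mean of $-\partial_\beta L$ over $[\beta,\kappa\beta]$ is $\Theta(\beta^{-2})$.

\subsection{Additional results}\label{app:more}

This subsection is not needed for Theorem~\ref{thm:main}. It shows how widely the slope bound applies.

\paragraph{Gaussian energies.} Suppose $\epsilon$ has a continuous density $\varphi(\epsilon)\le Ce^{-c\|\epsilon\|^2}$ with $\varphi(0)>0$, as it does for independent normal energies. Let $\nu$ be Lebesgue measure on the sorted spacings. Summing over coordinate permutations $\pi$,
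\[
f(t,w)=\sum_\pi\int_{\mathbb{R}}\varphi\bigl(\pi(u,u+t,u+t+w_3,\dots,u+t+w_d)\bigr)\,\dd u .
\]
The integrands are continuous and have a common Gaussian bound in $(u,w)$ for $0\le t\le1$. Dominated convergence gives Assumptions~\ref{as:gap} and~\ref{as:joint}.

\paragraph{Standard losses.} For the usual losses, the band alone gives the slope.

\begin{proposition}\label{prop:standard}
Let $D$ be KL divergence or $\|q-p\|^k$ with $k\ge2$. Under Assumption~\ref{as:gap} alone, $-\partial_\beta L=\Theta(\beta^{-2})$ for $\beta^*=\infty$.
\end{proposition}

\begin{proof}
Put $m=\sum_iq_i\Delta_i$, so that $\partial_\beta q_i=q_i(m-\Delta_i)$. For KL divergence, $\ell=-\ln q_1$ and $-\partial_\beta\ell=m\ge q_2t$. For $s=\|q-e_1\|^2$,
\begin{equation}\label{eq:mse}
-\tfrac12\partial_\beta s=m\sum_{i\ge2}q_i(q_1-q_i)+\sum_{i\ge2}q_i^2\Delta_i\ge q_2^2t,
\end{equation}
and $s\ge q_2^2$ gives $-\partial_\beta s^{k/2}\ge kq_2^kt$. In both cases $-\beta\,\partial_\beta\ell$ is non-negative everywhere and at least $c$ on the band $1\le\beta t\le2$. Averaging gives the lower bound, and Theorem~\ref{thm:main}(i) gives the upper bound.
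\end{proof}

\paragraph{Finite teachers and rare triple ties.} Say that $D$ has a \emph{continuous logit gradient} if $a=(a_i)$ extends continuously to the closure of the aligned pairs. This holds for every $C^1$ loss, and for KL divergence, where $a=q-p$.

\begin{proposition}\label{prop:transfer}
Under Assumption~\ref{as:gap}, let $D$ be reasonable with a continuous logit gradient.
\begin{enumerate}
\item[(a)] As $\beta\to\infty$ and $\beta^*/\beta\to\infty$, the slope $\partial_\beta L$ differs by $o(\beta^{-2})$ from its value at $\beta^*=\infty$.
\item[(b)] In Theorem~\ref{thm:main}(ii), Assumption~\ref{as:joint} may be replaced by $\Pr(\Delta_3\le x)=o(x)$ as $x\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $g(q,p)=\beta\,\partial_\beta\ell=\sum_ia_i\ln(q_i/q_1)$. Since $|a_i|\le Cq_i$, this function extends continuously to the closure of the aligned pairs, and so is uniformly continuous. For (a), replace $p$ by $e_1$. For (b), replace every $w_i$ by $1$, which gives data satisfying Assumption~\ref{as:joint}.

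Fix $R$ and take $\beta>R$. The replacement moves $(q,p)$ by $O(e^{-R})$ outside the event $\{\beta^*t\le R\}$ in case (a), or $\{\beta\Delta_3\le R\}$ in case (b). That event has probability $o(1/\beta)$, and $g$ is bounded. Outside it, uniform continuity and Eq.~(\ref{eq:env}) bound the change in $g$ by
\[
\min(\omega_R,Ce^{-\beta t/2})\le C\sqrt{\omega_R}\,e^{-\beta t/4},
\]
where $\omega_R\to0$ as $R\to\infty$. The average of this bound is at most $C\sqrt{\omega_R}/\beta$. As $R$ is arbitrary, $\beta\,\partial_\beta L=\langle g\rangle$ changes by $o(1/\beta)$, which proves (a). In case (b), the same estimate applies to the uniformly continuous function $D(\cdot,e_1)$. So $L$ also changes by $o(1/\beta)$, and Theorem~\ref{thm:main}(ii) transfers to the original data.
\end{proof}

In particular, for KL divergence and MSE, all four inequalities hold in the joint limit under the original hypotheses.

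\section{Details of the counterexamples}\label{app:counter}

\subsection{Oscillating spacings}

\begin{proposition}\label{prop:ties}
For $d=3$ and $\beta^*=\infty$, there are data satisfying Assumption~\ref{as:gap} and a reasonable polynomial in $\|q-p\|^2$ such that $\partial_\beta L=0$ at arbitrarily large $\beta$.
\end{proposition}

\begin{proof}
Let $t$ be uniform on $(0,1)$ and let $S=\bigcup_{j\in\mathbb{Z}}[4^j/2,4^j)$. Set $\Delta_3=t$ for $t\in S$ and $\Delta_3=2t$ otherwise. Then $s=\|q-e_1\|^2$ equals $s_1(\beta t)$ in the first case and $s_2(\beta t)$ in the second, where
\[
s_r(z)=\|\sm(0,-z,-rz)-e_1\|^2 .
\]
These functions are decreasing by Eq.~(\ref{eq:mse}). To three decimals,
\begin{equation}\label{eq:values}
s_1(1)=0.270,\qquad s_1(2)=0.068,\qquad s_2(1/2)=0.373,\qquad s_2(1)=0.180 .
\end{equation}
Given $M$, Weierstrass approximation provides a polynomial $P$, positive on $[0,2]$, with $P\le1$ on $[0,2]\setminus[0.19,0.26]$ and $P\ge M$ on $[0.20,0.25]$. The loss $D=\|q-p\|^2P(\|q-p\|^2)$ is reasonable and smooth everywhere, and $L$ is smooth because the energies are bounded.

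At $\beta=4^n$ we have $t\in S$ if and only if $\beta t\in S$. Hence $s_1$ is never evaluated on $[1,2)$, and $s_2$ is never evaluated on $[1/2,1)$. By Eq.~(\ref{eq:values}), $s$ avoids $[0.19,0.26]$. Theorem~\ref{thm:main}(i), applied to the squared distance, gives $L(4^n)\le\langle s\rangle\le C4^{-n}$ with $C$ independent of $M$.

At $\beta=2\cdot4^n$, every $t$ with $\beta t\in[1,2)$ lies in $S$. By Eq.~(\ref{eq:values}), $s_1$ takes values in $[0.20,0.25]$ on a subinterval of $(1,2)$, of some length $b>0$. Hence $L(2\cdot4^n)\ge0.1\,bM\,4^{-n}$.

Choose $M>10C/b$. Then $L(2\cdot4^n)>L(4^n)$ for all large $n$. Since $L\to0$, it has a local maximum beyond every $4^n$.
\end{proof}

Normalizing the energies does not affect this example. Centering preserves the gaps, and dividing by the overall standard deviation only rescales $\beta$. Gradient flow cannot travel from $4^n$ to $2\cdot4^n$ for large $n$, so $\beta$ stays bounded.

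\subsection{A finite teacher}

\begin{proposition}\label{prop:finite}
For $d=2$, there are data satisfying Assumptions~\ref{as:gap} and~\ref{as:joint} and a reasonable loss such that $\partial_\beta L=0$ at points where $\beta$ and $\beta^*/\beta$ are both arbitrarily large.
\end{proposition}

\begin{proof}
Let $t$ be uniform on $(0,1)$, and write $u=\ln(q_1/q_2)$ and $v=\ln(p_1/p_2)$. Fix a smooth function $0\le\chi\le1$ supported in $[1,2]$, with integral $I>0$. For $M\ge1$, let $0\le\theta\le1$ be smooth, zero on $[0,200M]$ and one on $[201M,\infty)$. Define
\[
D(q,p)=\|q-p\|^2+M\,\chi(|u|)\,\theta(|v|)\,\frac uv\sin\frac vu ,
\]
where the second term is zero if a cutoff vanishes or a distribution is one-hot. Where that term is non-zero, its size is at most $0.01$, while $\|q-p\|^2>0.02$. Its $u$-derivative is bounded uniformly in $v$, and the term itself tends uniformly to zero as $|v|\to\infty$. It is also unchanged by swapping the classes. So $D$ is reasonable.

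In the model, $u=\beta t$ and $v=\beta^*t$. For $\beta>2$ and $\beta^*/\beta>201M$, the second term has average $MI\sin(\beta^*/\beta)/\beta^*$. By Theorem~\ref{thm:main}(i) for the first term,
\[
\bigl|\beta^2\,\partial_\beta L+MI\cos(\beta^*/\beta)\bigr|\le C
\]
for large $\beta$ and $\beta^*/\beta$, with $C$ independent of $M$. If $M>C/I$, the slope changes sign between consecutive integer values of $\beta^*/(\pi\beta)$.
\end{proof}

\end{document}
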